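# Efficient Statistical Inference for Zeroth-Order Convex Simulation Optimization without Smoothness or Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how $T$ noisy evaluations of a convex function can be used both to find a good decision and to build a confidence interval for the optimal value. The central limit theorems (CLTs) known for this problem, including that of Wu et al. (2022), need a smooth objective with a positive definite Hessian. We remove both requirements. Our estimator is asymptotically normal at rate $\sqrt T$, with vanishing bias and with the variance of an oracle that knows the minimizer. Apart from convexity and continuity, we require only that a volume ratio of near-optimal sets converges at a prescribed rate, which may be arbitrarily slow. One tuning covers all semialgebraic, analytic and log-exp definable convex objectives in every fixed dimension, including those with kinks, singular Hessians or boundary minimizers. We also prove that neither the volume condition nor the prescribed rate can be dropped.

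## 1. Introduction

We study a black-box optimization problem in which one sampling budget must serve two tasks. The first is to recommend a nearly optimal value of a continuous decision variable $\theta$. The second is to give a confidence interval for $\mu^*=\min_\theta\mu(\theta)$. Each of the $T$ samples is a noisy evaluation of $\mu$ at a point of our choice. The second task arises whenever the best achievable performance is compared with a benchmark, as when a tunable treatment is tested against a control.

Wu et al. (2022) studied these dual tasks for strongly convex, three times continuously differentiable $\mu$. Their algorithm finds the minimizer $\theta^*$ at rate $T^{-1/3+\varepsilon}$, and their estimator satisfies
$$\sqrt T(\hat\mu_T-\mu^*)\xrightarrow{d}\mathcal N\Big(0,\ \frac{(k^2+1)^2}{(k^2-1)^2}\,\sigma^2(\theta^*)\Big),$$
where $k>1$ is a fixed parameter and $\sigma^2(\theta)$ is the noise variance. They leave open what happens under ordinary convexity.

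Their argument, like the others we know, estimates $\mu$ at points whose optimality gap is $o(T^{-1/2})$. Such points cannot be found for convex objectives in general, even for $\mu(\theta)=|\theta-\theta^*|$ (Section 2.3). Kinks of this kind are common, for example in the newsvendor problem with discrete demand. We therefore sample at gaps much larger than $T^{-1/2}$ and extrapolate to $\mu^*$. The extrapolation depends on $\mu$ only through the volume $V(t)$ of the set of $t$-optimal points.

Our results are as follows.

1. We give an algorithm whose estimator satisfies a $\sqrt T$ CLT with vanishing bias and oracle variance $\sigma^2(\theta^*)$, provided that $V(2t)/V(t)$ converges at a prescribed rate as $t\downarrow0$ (Theorem 2). No derivatives are assumed. A studentized version allows non-unique minimizers. The algorithm keeps the optimization rate of Wu et al. (Theorem 1).
2. We verify the volume condition for the objectives of Wu et al., and for every convex objective definable from polynomials, restricted analytic functions, $\exp$ and $\log$ (Proposition 2). The algorithm does not need to know which case it faces.
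3. We show that no algorithm has a $\sqrt T$ limit law for all convex objectives, even all infinitely differentiable ones. We also show that no algorithm has the oracle CLT for all objectives whose volume ratio merely converges (Theorem 3).

### 1.1. Connections to Literature

Our work is closest to the literature on sequential estimation of an optimal value. Mokkadem and Pelletier (2007) add evaluations to the Kiefer–Wolfowitz algorithm and obtain an efficient CLT from these added evaluations. Belitser et al. (2012) reach the rate $T^{-1/2}$ in two stages, and Akhavan et al. (2020) prove a nearly oracle risk bound. These papers and Wu et al. (2022) all assume smoothness of order greater than two and a nondegenerate Hessian. In that setting the oracle variance is essentially known. Our contribution is to attain it without either assumption.

Our work also draws on noisy convex optimization. Under convexity alone, the optimality gap can be made of order $T^{-1/2}$ up to logarithms (Agarwal et al. 2011, Fokkema et al. 2024), and Carpentier et al. (2026) remove the logarithms in one dimension. These results give error bounds for $\mu^*$ but no limit law. Our first stage adapts the pyramid method of Nemirovski and Yudin (1983), which Agarwal et al. extended to noisy data. We use it as a tool and do not count optimization rates among our contributions.

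Replacing a minimum by a soft minimum is a familiar idea. Whitehouse et al. (2025) use it for inference on optimal policy values with finitely many actions. Bach (2021) applies Richardson extrapolation to a smoothing parameter, and Watanabe (2013) estimates a volume exponent from two temperatures. Our extrapolation is modeled on that of Wu et al., with temperature in place of the finite-difference step. We also use stratified sampling (Haber 1966) and a fixed-length version of the Poisson estimator of an exponential (Beskos et al. 2006).

Finally, our negative results are related to Hirano and Porter (2012), who rule out regular estimation of nondifferentiable functionals, and to the convolution theorem of Hájek (1970). We combine these ideas with a classical Baire category argument to obtain failure at one fixed objective under adaptive sampling.

**Organization.** Section 2 gives the model and the algorithm. Section 3 states the theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

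## 2. Problem Setting and Algorithm

### 2.1. Problem setting

Fix $d\ge1$. An evaluation at $\theta$ returns
$$Y(\theta)=\mu(\theta)+\sigma(\theta)\epsilon_\theta,\qquad\theta\in\Theta=[0,1]^d,$$
where $\sigma\ge0$ and $\epsilon_\theta$ has mean zero and variance one. An algorithm knows $T$ and may randomize. It chooses each $\theta_i$ from past data and observes $y_i$, whose conditional law is that of $Y(\theta_i)$. After at most $T$ samples it returns a recommendation $\hat\theta_T$ and an estimator $\hat\mu_T$.

Let $\Theta^*$ be the set of minimizers, let $\mathbb B$ be the closed Euclidean unit ball, and put
$$S(t)=\{\theta\in\Theta:\mu(\theta)\le\mu^*+t\},\qquad V(t)=\operatorname{vol}S(t).$$
If $\mu$ is convex and continuous, then for $\theta^*\in\Theta^*$, $t>0$ and $u\ge1$,
$$S(ut)\subset\theta^*+u\,(S(t)-\theta^*),\qquad 0<V(t)\le V(ut)\le u^dV(t).\tag{1}$$

### 2.2. Our algorithm

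There is one tuning parameter, a power of two $k=k_T\ge8$ with $k\to\infty$ and $\log k=o(\log T)$. Set
$$p=3d^2+4d+3,\qquad \tau=k^pT^{-1/2},\qquad L=k^{6d+8},\qquad m=L^d=k^{2p-6}.$$
For a temperature $s>0$, define
$$I(s)=\int_\Theta e^{-\mu(\theta)/s}\,d\theta,\qquad Z(s)=e^{\mu^*/s}I(s).$$
Since $1-2/k+1/k^2=(k-1)^2/k^2$, we have the identity
$$-\frac{k^2\tau}{(k-1)^2}\log\frac{I(\tau)I(k^2\tau)}{I(k\tau)^2}=\mu^*+\beta_T,\qquad \beta_T=-\frac{k^2\tau}{(k-1)^2}\log\frac{Z(\tau)Z(k^2\tau)}{Z(k\tau)^2}.\tag{2}$$
If $Z(s)$ were proportional to a power of $s$, then $\beta_T$ would vanish, whatever the exponent. The algorithm estimates the three integrals in (2).

To *measure* $\mu(\theta)$ to accuracy $\eta$ with risk $\delta$, we take the median of $\lceil8\log(1/\delta)\rceil$ sample means, each based on $\lceil4k/\eta^2\rceil$ fresh samples. If $\sigma^2(\theta)\le k$, the inequalities of Chebyshev and Hoeffding show that the error exceeds $\eta$ with probability at most $\delta$. The risk is $e^{-k}$ unless stated otherwise. The first stage uses such measurements to find the approximate shape of $S(\tau)$.

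**Lemma 1.** *Let $\mu$ be convex and continuous, with $k\ge\max\{\sup\sigma^2,(\max\mu-\mu^*)^2\}$ and $\tau<1$. There are constants $\kappa,K,C>0$ depending only on $d$, and a procedure that uses at most $Ck^2\tau^{-2}$ samples and returns $c\in\Theta$ and an invertible matrix $A$, such that with probability at least $1-Ce^{-k}$,*
$$S(\tau)\subset c+A\mathbb B,\qquad c+\kappa A\mathbb B\subset S(K\tau).\tag{3}$$

**Algorithm 1 (three-temperature extrapolation).**

1. *Localize.* Obtain $c$ and $A$ from Lemma 1.
2. *Recommend.* Let $h=\tau^{1/3}$. Measure $\mu$ to accuracy $\tau$ at all points $c\pm he_i$ and $c\pm he_i\pm he_j$, $1\le i,j\le d$. Form the central-difference gradient $\hat g$ and Hessian $\hat H$. Measure $\mu$ to accuracy $\tau$ at $c'=c-\hat H^{-1}\hat g$. Set $\hat\theta_T=c'$ if this measurement exceeds the one at $c$ by at most $3\tau$. Otherwise, or if a required point is undefined or infeasible, set $\hat\theta_T=c$.
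3. *Choose design points.* Divide $D=c+A[-2k^3,2k^3]^d$ into a regular grid of $m=L^d$ cells. Independently draw one uniform point $X_j$ in each cell. For $j\in J=\{j:X_j\in\Theta\}$, let $\tilde y_j$ be a measurement of $\mu(X_j)$ to accuracy $\tau/k$.
4. *Sample.* Let $s_i=k^i\tau$ for $i=0,1,2$, and let $N_0=(1-6/k)T$ and $N_1=N_2=T/k$. For each $i$ and each $j\in J$, draw $n_{ij}$ fresh samples $y_{ijl}$ at $X_j$, where
$$n_{ij}=\Big\lceil N_i\tilde\pi_{ij}+\frac T{km}\Big\rceil,\qquad \tilde\pi_{ij}=\frac{e^{-\tilde y_j/s_i}}{\sum_{j'\in J}e^{-\tilde y_{j'}/s_i}}.$$
5. *Extrapolate.* Compute
$$\hat I_i=\sum_{j\in J}e^{-\tilde y_j/s_i}\prod_{l=1}^{n_{ij}}\Big(1-\frac{y_{ijl}-\tilde y_j}{n_{ij}s_i}\Big).\tag{4}$$
Return $\hat\theta_T$ together with
$$\hat\mu_T=-\frac{k^2\tau}{(k-1)^2}\log\frac{\hat I_0\hat I_2}{\hat I_1^2},\qquad \hat\sigma_T^2=\frac1T\sum_{j,l}(y_{0jl}-\tilde y_j)^2.$$

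If the budget runs out or a formula in Step 5 is undefined, the affected outputs are set arbitrarily.

Stratification makes the integration error negligible while leaving many samples for each design point. The product in (4) avoids the bias caused by exponentiating a sample mean. The allocation in Step 4 gives nearly equal weight to almost all observations, which yields the oracle variance.

### 2.3. The failure of evaluation at the recommended point

A simpler plan is to optimize first and then average fresh samples at $\hat\theta_T$. Its conditional bias is $\mu(\hat\theta_T)-\mu^*$. No choice of optimizer makes this bias negligible at kinks.

**Proposition 1.** *Let $d=1$, let $\sigma\equiv1$ with normal noise, and let $\mu_x(\theta)=|\theta-x|$. For every algorithm, there is a set of $x\in(0,1)$ of positive measure for which $\sqrt T\,\mu_x(\hat\theta_T)$ does not tend to zero in probability.*

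### 2.4. On the choice of parameters

Suppose that $V(2t)/V(t)$ has a limit $q$ as $t\downarrow0$, and put
$$\omega(t)=\sup_{0<u\le t}\Big|\frac{V(2u)}{V(u)}-q\Big|.$$
The bias $\beta_T$ will be negligible if
$$k^{p+1}\,\omega(T^{-1/3})=O(1).\tag{5}$$
Given any positive function $\bar\omega(t)\to0$, the choice
$$k\asymp\min\{\log T,\ \bar\omega(T^{-1/3})^{-1/(p+1)}\}$$
satisfies (5) for all objectives with $\omega=O(\bar\omega)$. The value of $q$ is not needed.

Two choices cover all our examples. Taking $k\asymp\log T$ handles $\omega(t)=O(t^\gamma)$ for every $\gamma>0$. Taking $k\asymp\log^*T$ handles $\omega(t)=O(1/\log^{(j)}(1/t))$ for every $j$. Here $\log^{(j)}$ is the $j$-fold logarithm, and $\log^*T$ is the least $j$ with $\log^{(j)}T\le1$.

## 3. Theory

We use three assumptions.

**Assumption 1.** $\mu$ is convex and continuous on $\Theta$.

**Assumption 2.** $\sigma$ is continuous on $\Theta$, and $\sup_\theta\mathbb E|\epsilon_\theta|^{2+a}<\infty$ for some $a>0$.

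**Assumption 3.** $V(2t)/V(t)$ converges as $t\downarrow0$.

Assumption 2 is the noise condition of Wu et al. (2022). By (1), the ratio in Assumption 3 always lies in $[1,2^d]$, so that assumption only excludes persistent oscillation.

Call $\mu$ *regular* if it is $C^3$ near an interior minimizer $\theta^*$ and $\nabla^2\mu(\theta^*)$ is positive definite. This includes the case analyzed by Wu et al., whose proofs treat $\theta^*$ as interior. We begin with the optimization task.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 finishes within its budget for all large $T$. With probability $1-O(e^{-k})$,*
$$\mu(\hat\theta_T)-\mu^*=O(k^pT^{-1/2}).$$
*If $\mu$ is regular, then $\|\hat\theta_T-\theta^*\|_2=O(k^{2p/3}T^{-1/3})$ with the same probability. If also $k\ge\log T$, then $\mathbb E\|\hat\theta_T-\theta^*\|_2^2\le T^{-2/3+o(1)}$.*

Our main result concerns the inference task.

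**Theorem 2.** *Suppose that Assumptions 1–3 and condition (5) hold.*

*(i) If $\sigma$ equals a constant $\sigma_*$ on $\Theta^*$, in particular if the minimizer is unique, then*
$$\sqrt T(\hat\mu_T-\mu^*)\xrightarrow{d}\mathcal N(0,\sigma_*^2).$$

*(ii) If $\sigma>0$ on $\Theta^*$, then*
$$\sqrt T(\hat\mu_T-\mu^*)/\hat\sigma_T\xrightarrow{d}\mathcal N(0,1).$$

*(iii) If $\mu$ is regular, both statements also hold with $\mu(\hat\theta_T)$ in place of $\mu^*$.*

*Under Assumptions 1 and 2 alone, $\hat\mu_T-\mu^*=O_P(T^{-1/2}k^p\log k)$.*

**Remark 1.** The variance in (i) is that of the mean of $T$ samples taken at a known minimizer. With homoscedastic normal noise, it is the Cramér–Rao bound even when $\mu$ is known up to an additive constant. By (ii), $\hat\mu_T\pm1.96\,\hat\sigma_T/\sqrt T$ is an asymptotic 95% confidence interval for $\mu^*$.

The next theorem shows that the two restrictions in Theorem 2 are not artifacts of our algorithm.

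**Theorem 3.** *Let $d=1$, let $\sigma\equiv1$ with normal noise, and fix any algorithm.*

*(i) There is a convex $\mu\in C^\infty[0,1]$ with a unique, interior minimizer for which $\sqrt T(\hat\mu_T-\mu^*)$ does not converge in distribution.*

*(ii) There is a convex Lipschitz $\mu$ with a unique, interior minimizer that satisfies Assumption 3, for which $\sqrt T(\hat\mu_T-\mu^*)$ does not converge to $\mathcal N(0,1)$.*

**Remark 2.** In both parts $\mu$ is one fixed function that does not vary with $T$. By (i), strong convexity in the CLT of Wu et al. cannot simply be replaced by convexity, with any algorithm or any limit law. By (ii), the oracle CLT is attainable for each prescribed rate $\bar\omega$, but not for all rates at once.

## 4. Examples

A function is *definable in $\mathbb R_{\rm an}$* if its graph is described by a first-order formula that uses real constants, arithmetic, inequalities, and analytic functions restricted to compact boxes. This class contains semialgebraic functions and the restrictions to $\Theta$ of functions analytic near $\Theta$. It is closed under sums, finite maxima, composition and partial minimization. The structure $\mathbb R_{\rm an,exp}$ also allows the unrestricted exponential, and hence logarithms and real powers.

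**Proposition 2.** *Under Assumption 1, Assumption 3 holds in each of the following cases.*

*(a) For some $\theta^*\in\Theta^*$ and $\gamma>0$,*
$$\mu(\theta^*+x)-\mu^*=P(x)+O(P(x)^{1+\gamma})$$
*as $x\to0$ in the tangent cone of $\Theta$ at $\theta^*$. Here $P$ is continuous on that cone, is positive away from $0$, and satisfies $P(t^{\nu_1}x_1,\dots,t^{\nu_d}x_d)=tP(x)$ for some $\nu_i>0$ and all $t>0$. In this case $\omega(t)=O(t^\gamma)$. It includes every $C^3$ objective with positive definite Hessian, wherever the minimizer lies.*

*(b) $\mu$ is definable in $\mathbb R_{\rm an}$. In this case $\omega(t)=O(t^\gamma)$ for some $\gamma>0$.*

*(c) $\mu$ is definable in $\mathbb R_{\rm an,exp}$. In this case $\omega(t)=O(1/\log^{(j)}(1/t))$ for some $j$.*

Thus the single choice $k\asymp\log^*T$ gives Theorem 2 for all these objectives, and $k\asymp\log T$ suffices for (a) and (b). Particular cases are:

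- convex piecewise linear costs, including the functions in Proposition 1;
- convex quadratic losses with an $\ell_1$ or Euclidean-norm penalty;
- the largest eigenvalue of a symmetric matrix that depends affinely on $\theta$;
- convex polynomials whose Hessian is singular at the minimizer;
- the infinitely flat function $\exp(-(\theta-\tfrac12)^{-2})$ on $[0,1]$.

## 5. Conclusion

Efficient inference on the optimal value of a convex black box needs neither smoothness nor strong convexity. Convergence of one volume ratio at any prescribed rate is enough, and convexity alone is not. Our results are asymptotic, for a fixed objective and dimension. The exponent $p$ was chosen to keep the proofs short and makes the algorithm impractical as stated, so we report no simulations. Finding a version that works well at moderate budgets remains open.

## Appendix

In the analysis of Algorithm 1, $T$ is large enough for Lemma 1 to apply. Every fixed power of $k$ is $T^{o(1)}$.

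The lower bounds use the following facts about standard normal noise. We may assume that exactly $T$ samples are drawn. Let $\mathbb P_f$ be the law of the data and the algorithm's randomness under objective $f$. If $g=f+T^{-1/2}\psi$ with $\psi$ bounded, then
$$\frac{d\mathbb P_g}{d\mathbb P_f}=e^{M-Q/2},\qquad M=\frac1{\sqrt T}\sum_i\psi(\theta_i)(y_i-f(\theta_i)),\qquad Q=\frac1T\sum_i\psi(\theta_i)^2.\tag{6}$$
Pinsker's inequality gives
$$\operatorname{TV}(\mathbb P_f,\mathbb P_g)\le\tfrac12(\mathbb E_fQ)^{1/2}\le\tfrac12\|\psi\|_\infty.\tag{7}$$
The likelihood ratio has second moment at most $e^{\|\psi\|_\infty^2}$. Hence objectives at uniform distance $O(T^{-1/2})$ give mutually contiguous laws.

### Proofs for Section 2

**Proof of Lemma 1.** Put $r=1/(4d)$ and $\kappa=r/\sqrt d$. Fix an integer $\ell$ with $r(1-\kappa^2+\kappa^4)^{\ell/2}\le\kappa/2$, and put $K=5(3\ell+2)/\kappa$.

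*One round.* Suppose that $S(\eta)\subset c+A\mathbb B$ and that all measurements have error at most $\eta$. Use the coordinates $\theta=c+Ax$, and write $f(x)=\mu(c+Ax)$. A round has one of two outcomes:

- a *cut*, which is a unit vector $u$ with $\langle u,x\rangle\le2r$ on $S(\eta)$;
- a *stop*, which certifies that $c+\kappa A\mathbb B\subset S(K\eta)$.

If $c+rA\mathbb B\not\subset\Theta$, a violated face of the cube gives a cut. Otherwise, measure $f$ at the points $\pm re_i$, and let $z_0$ be one with the largest measurement.

Given $z_t$, let $u=z_t/\|z_t\|_2$ and choose an orthonormal basis $u_1,\dots,u_{d-1}$ of $u^\perp$. Measure $f$ at the probes
$$(1-\kappa^2)z_t+\kappa\|z_t\|_2\,v,\qquad v\in\{0,\pm u_1,\dots,\pm u_{d-1}\}.$$
They are nonzero and have norm at most $(1-\kappa^2+\kappa^4)^{1/2}\|z_t\|_2$, so they are feasible. If every probe's measurement is more than $3\eta$ below that of $z_t$, return the cut $u$. Otherwise let $z_{t+1}$ be a probe with the largest measurement, and keep that measurement. Stop on reaching $z_\ell$.

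*A cut is valid.* In this case $f<f(z_t)-\eta$ on the convex hull of the probes. In particular, $f(z_t)>\mu^*+\eta$. Take a feasible $x\in\mathbb B$ with $\langle u,x\rangle>2r$, and write $x=z_t+su+w$ with $w\perp u$. Then $s>r$, and the $\ell_1$ norm of $w$ in the chosen basis is at most $\sqrt d<s/\kappa$. Therefore
$$z'=z_t-\frac{\kappa^2\|z_t\|_2}{s}(x-z_t)=(1-\kappa^2)z_t-\frac{\kappa^2\|z_t\|_2}{s}\,w$$
lies in the convex hull of the probes. Since $z_t$ lies between $z'$ and $x$, convexity gives $f(x)\ge f(z_t)>\mu^*+\eta$.

*A stop is valid.* Let $U$ be the maximum of $f$ over the points $\pm re_i$. Their convex hull contains $\kappa\mathbb B$, so $f\le U$ on that ball. The walk gives $f(z_\ell)\ge U-(3\ell+2)\eta$ and $\|z_\ell\|_2\le\kappa/2$. For a minimizer $x^*\in\mathbb B$, the point $z_\ell+\frac\kappa4(z_\ell-x^*)$ lies in $\kappa\mathbb B$. By convexity,
$$f(z_\ell)\le\frac{4U+\kappa\mu^*}{4+\kappa}\le U-\frac\kappa5(U-\mu^*).$$
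Hence $U-\mu^*\le K\eta$.

*The update.* After a cut, replace $\mathbb B$ by the ellipsoid
$$\{x:\|x\|_2^2+\lambda(\langle u,x\rangle+1)(\langle u,x\rangle-2r)\le1\},\qquad\lambda=\frac1{d+2}.$$
It contains $\mathbb B\cap\{\langle u,x\rangle\le2r\}$, and thus $S(\eta)$. Completing the square shows that the squared volume ratio is at most
$$\frac{(1+2r\lambda+\lambda^2/4)^d}{1+\lambda}\le\exp\Big(-\frac\lambda2+\frac{(d+2)\lambda^2}4\Big)=e^{-\lambda/4}.$$
So each cut multiplies the volume by at most $e^{-1/(24d)}$.

*The procedure.* Let $j_0=\lceil\log_2(\sqrt k/\tau)\rceil$. Start with the ball circumscribing $\Theta$, which satisfies (3) with $2^{j_0}\tau$ in place of $\tau$. For $j=j_0-1,\dots,0$, run rounds with accuracy $\eta=2^j\tau$ and risk $2^{-j}e^{-k}$ until one stops. Allow at most $H+1$ rounds per level, where $H=\lceil24d^2\log(2K/\kappa)\rceil$. If none of them stops, return the initial ball.

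Suppose that all measurements are accurate. By induction and (1), the ellipsoid at the start of level $j$ has volume at most
$$\kappa^{-d}V(2K\eta)\le(2K/\kappa)^dV(\eta).$$
It contains $S(\eta)$ throughout the level, so at most $H$ cuts occur. The level therefore ends with (3) holding for $\eta$ in place of $\tau$.

Each level uses a number of measurements bounded in terms of $d$. The failure probability is thus $O(\sum_j2^{-j}e^{-k})=O(e^{-k})$. The number of samples is $O(\sum_j(k+j)\,k\,4^{-j}\tau^{-2})=O(k^2\tau^{-2})$. ∎

**Proof of Proposition 1.** Let $r_T(x)=\mathbb P_{\mu_x}(|\hat\theta_T-x|\ge\frac12T^{-1/2})$. The complementary events for $x$ and $x+T^{-1/2}$ are disjoint. By (7), $r_T(x)+r_T(x+T^{-1/2})\ge1/2$. Hence $\liminf_T\int_0^1r_T\ge1/4$. By dominated convergence, $r_T$ cannot tend to zero almost everywhere. ∎

### Proofs for Section 3

**Proof of Theorem 1.** Steps 1–3 use $O(mk^4\tau^{-2})=O(T/k^2)$ samples. Step 4 uses at most $(1-1/k)T+3m$. The total is below $T$ for large $T$.

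With probability $1-O(e^{-k})$, (3) holds and all measurements in Step 2 are accurate. On this event,
$$\mu(\hat\theta_T)\le\mu(c)+5\tau\le\mu^*+(K+5)\tau.$$
If $\mu$ is regular, quadratic growth gives $\|c-\theta^*\|_2=O(\tau^{1/2})$, so the difference points are feasible for large $T$. By Taylor's theorem,
$$\hat g-\nabla\mu(c)=O(h^2+\tau/h)=O(\tau^{2/3}),\qquad \hat H-\nabla^2\mu(c)=O(h+\tau/h^2)=O(\tau^{1/3}).$$
Also $\nabla\mu(c)=\nabla^2\mu(c)(c-\theta^*)+O(\tau)$. Therefore
$$c'-\theta^*=\hat H^{-1}\big(\hat H(c-\theta^*)-\hat g\big)=O(\tau^{2/3}).$$
For large $T$ it follows that $c'$ is feasible and $\mu(c')=\mu^*+O(\tau^{4/3})\le\mu(c)+\tau$, so $c'$ is accepted. The mean-square bound follows because $\Theta$ is bounded. ∎

**Proof of Theorem 2.** Put $\varepsilon_k=e\int_k^\infty u^de^{-u}du$, which decays faster than any power of $k$. Fubini's theorem and (1) give
$$Z(s)=\int_0^\infty e^{-u}V(us)\,du\ge\frac{V(s)}e,\qquad \int_k^\infty e^{-u}V(us)\,du\le\varepsilon_kZ(s).\tag{8}$$

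*Part 1: extrapolation bias.* By (1) and (8), $1\le Z(us)/Z(s)\le u^d$ for $u\ge1$. Hence $|\beta_T|\le2d\tau\log k$ under Assumption 1 alone.

Under Assumption 3 we have $q\in[1,2^d]$, so $|V(2t)-qV(t)|\le2^dV(t)$ for all $t$. For $s\le k^2\tau$, splitting the integral at $u=k$ gives
$$|Z(2s)-qZ(s)|\le\int_0^\infty e^{-u}|V(2us)-qV(us)|\,du\le\big(\omega(k^3\tau)+2^d\varepsilon_k\big)Z(s).$$
Each of $Z(k\tau)/Z(\tau)$ and $Z(k^2\tau)/Z(k\tau)$ is a product of $\log_2k$ ratios $Z(2s)/Z(s)$. The logarithm is 1-Lipschitz on $[1,\infty)$, and $k^3\tau\le T^{-1/3}$ for large $T$. Thus (5) yields
$$\sqrt T|\beta_T|\le4k^p\log_2k\,\big(\omega(T^{-1/3})+2^d\varepsilon_k\big)\to0.\tag{9}$$

*Part 2: integration error.* Condition on an output of Step 1 that satisfies (3). All bounds below are uniform over such outputs. Fix $s\in\{s_0,s_1,s_2\}$. By (1), (3) and (8),
$$S(ks)\subset S(k^3\tau)\subset D,\qquad \operatorname{vol}D=O(k^{3d}V(K\tau))=O(k^{3d}Z(s)).\tag{10}$$
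Let $w_s=e^{-(\mu-\mu^*)/s}$ on $\Theta$ and $w_s=0$ elsewhere, and put $\Sigma_s=\sum_jw_s(X_j)$. The mean of $(\operatorname{vol}D/m)\Sigma_s$ is $\int_Dw_s$. By (8) and (10), this lies between $(1-\varepsilon_k)Z(s)$ and $Z(s)$.

For the variance, use affine coordinates in which the cells are $j+[0,1)^d$ with $j\in\{0,\dots,L-1\}^d$. Let $U$ be uniform on $[0,1)^d$, and let $U^{(i)}$ be $U$ with coordinate $i$ redrawn. The Efron–Stein inequality and $0\le w_s\le1$ give
$$\operatorname{Var}\Sigma_s\le\frac12\sum_{i=1}^d\mathbb E\sum_j|w_s(j+U)-w_s(j+U^{(i)})|.$$
Fix $i$ and all coordinates of $j$ except $j_i$. The corresponding terms are increments of $w_s$ over disjoint intervals of one line. Since $w_s$ is log-concave, it is unimodal on that line, and these terms sum to at most 2. Hence $\operatorname{Var}\Sigma_s\le dL^{d-1}$.

By (10), the standard deviation of $(\operatorname{vol}D/m)\Sigma_s/Z(s)$ is $O(k^{3d}L^{-(d+1)/2})=O(k^{-p-1})$. Therefore
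$$\Sigma_s=\frac{mZ(s)}{\operatorname{vol}D}\big(1+o_P(k^{-p})\big).\tag{11}$$

*Part 3: sampling error.* With probability tending to one, (3) holds, every $\tilde y_j$ is accurate, and the last factor in (11) is at least $1/2$ at all three temperatures. Here we use $me^{-k}\to0$. Condition on any outcome of Steps 1–3 in this event. The errors $\xi_{ijl}=y_{ijl}-\mu(X_j)$ are then independent and centered, and the bounds below are uniform over the outcome.

Fix $i$ and suppress it from the notation. For $j\in J$, put
$$\pi_j=\frac{w_s(X_j)}{\Sigma_s},\qquad b_j=\frac{\mu(X_j)-\tilde y_j}s,\qquad \rho_j=e^{b_j}\Big(1-\frac{b_j}{n_j}\Big)^{n_j},\qquad \alpha_j=\frac{\pi_j\rho_j}{n_j-b_j}.$$
Since $|b_j|\le1/k$, we have $e^{-2/k}\le\tilde\pi_j/\pi_j\le e^{2/k}$. Since $n_j\ge T/(km)$, we have $\rho_j=1+O(km/T)=1+o(k^{-p})$. Together with $n_j\ge N\tilde\pi_j$, these give
$$0\le\alpha_j\le\frac{1+o(1)}N,\qquad\sum_jn_j\alpha_j=1+o(1).\tag{12}$$
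Factoring $1-b_j/n_j$ out of each factor in (4), we obtain
$$\frac{\hat I}{e^{-\mu^*/s}\Sigma_s}=\sum_j\pi_j\rho_j\prod_l\Big(1-\frac{\xi_{jl}}{(n_j-b_j)s}\Big)=\sum_j\pi_j\rho_j-\frac Gs+\sum_j\pi_j\rho_jR_j.\tag{13}$$
Here $G=\sum_{j,l}\alpha_j\xi_{jl}$, and $R_j$ collects the terms of degree at least two in the $j$th product. By (12), $\operatorname{Var}G=O(1/N)$.

Let $\delta_j=n_j\sigma^2(X_j)/((n_j-b_j)^2s^2)$. Since $n_js^2\ge T\tau^2/(km)=k^5$, we have $\delta_j=O(k^{-5})$. Products over distinct subsets of the errors are orthogonal, so for large $T$,
$$\mathbb ER_j=0,\qquad\mathbb ER_j^2=\sum_{r\ge2}\binom{n_j}r\Big(\frac{\delta_j}{n_j}\Big)^r\le e^{\delta_j}-1-\delta_j\le\delta_j^2.$$
The $R_j$ are independent. The last sum in (13) therefore has second moment at most
$$\max_j\delta_j\sum_j\pi_j^2\rho_j^2\delta_j=\max_j\delta_j\,\frac{\operatorname{Var}G}{s^2}=O\Big(\frac{k^{-5}}{Ns^2}\Big).$$

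Now $N_0s_0^2\sim k^{2p}$, while $N_is_i^2\ge k^{2p+1}$ for $i=1,2$. For $i=0$, (13) thus equals $1-G_0/\tau+o_P(k^{-p})$, where $G_0/\tau=O_P(k^{-p})$. For $i=1,2$, it equals $1+o_P(k^{-p})$. In particular, $\hat\mu_T$ is defined with probability tending to one.

Take logarithms and use (11) and (2). The factor $m/\operatorname{vol}D$ cancels, and $\tau k^{-p}=T^{-1/2}$. This gives
$$\hat\mu_T=\mu^*+\beta_T+G_0+o_P(T^{-1/2}).$$
For $i=0$, (12) and $\sum_jn_j\le T$ imply
$$\sum_jn_j\Big(\alpha_j-\frac1T\Big)^2\le\frac{1+o(1)}T-\frac{2+o(1)}T+\frac1T=o(1/T).$$
We conclude that
$$\sqrt T(\hat\mu_T-\mu^*-\beta_T)=\frac1{\sqrt T}\sum_{j,l}\xi_{0jl}+o_P(1).\tag{14}$$
Assumption 3 was not used to derive (14). Together with the first bound of Part 1, this proves the last assertion of the theorem.

*Part 4: the limit.* Keep the conditioning of Part 3. The normalized sum in (14) has variance $v_T=T^{-1}\sum_jn_{0j}\sigma^2(X_j)$, and $T^{-1}\sum_jn_{0j}\to1$. For fixed $t>0$, (10) and the lower bound on $\Sigma_\tau$ give
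$$\frac1T\sum_{j\in J:\,X_j\notin S(t)}n_{0j}\le e^{2/k}\frac{me^{-t/\tau}}{\Sigma_\tau}+\frac1k+\frac mT=O(k^{3d}e^{-t/\tau})+o(1)\to0.$$
The compact sets $S(t)$ decrease to $\Theta^*$, and $\sigma$ is continuous. Hence
$$\min_{\Theta^*}\sigma^2-o(1)\le v_T\le\max_{\Theta^*}\sigma^2+o(1).$$
By Assumption 2, $\sum_{j,l}\mathbb E|\xi_{0jl}/\sqrt T|^{2+a}=O(T^{-a/2})$. If $\sigma>0$ on $\Theta^*$, Lyapunov's theorem shows that the normalized sum divided by $\sqrt{v_T}$ tends to $\mathcal N(0,1)$. If $\sigma=0$ on $\Theta^*$, the normalized sum tends to zero. With (9) and (14), this proves (i).

The variables $\xi_{0jl}^2$ are independent and uniformly integrable, so $T^{-1}\sum\xi_{0jl}^2-v_T\to0$ in probability. By the triangle inequality, $\hat\sigma_T$ differs from $(T^{-1}\sum\xi_{0jl}^2)^{1/2}$ by at most $\tau/k$. This proves (ii).

If $\mu$ is regular, Theorem 1 gives $\mu(\hat\theta_T)-\mu^*=O_P(\tau^{4/3})=o_P(T^{-1/2})$. This proves (iii). ∎

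**Proof of Theorem 3(i).** Write $f^*=\min f$. Let $\mathcal F_0$ be the set of smooth convex functions on $[0,1]$ whose minimizers include a nondegenerate subinterval of $[1/4,3/4]$. Its closure $\mathcal F$ in $C^\infty[0,1]$ is a complete metric space. Every member of $\mathcal F$ is convex and has a minimizer in $[1/4,3/4]$.

Given $f\in\mathcal F_0$, choose an interval $[x_0-2w,x_0+2w]\subset[1/4,3/4]$ of minimizers with $w>0$, and put $z=(\theta-x_0)/w$. Call $g:\mathbb R\to\mathbb R$ *admissible* if it is smooth and convex and its minimizers form a nondegenerate subinterval of $[-2,2]$. For such $g$, the function $f+T^{-1/2}g(z)$ lies in $\mathcal F_0$ and tends to $f$ in $C^\infty$. It has the same minimizers as $g(z)$, and its minimum is $f^*+T^{-1/2}\min g$.

It follows that, for each $n$, the functions whose minimizing interval is shorter than $1/n$ are dense in $\mathcal F$. They also form an open set. So the functions with a unique minimizer are residual in $\mathcal F$. It remains to show that convergence in distribution holds only on a meager set.

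Let $\varphi_T(f,t)=\mathbb E_f\exp(\mathrm it\sqrt T(\hat\mu_T-f^*))$, which is continuous in $f$ by (7). Take $t\in\{1,1/2,1/3,\dots\}$, $\zeta\in\mathbb Q+\mathrm i\mathbb Q$ with $|\zeta|\ge1/2$, and $T_0\in\mathbb N$. With $\varepsilon=t^2/400$, define the closed set
$$\mathcal A(t,\zeta,T_0)=\{f\in\mathcal F:|\varphi_T(f,t)-\zeta|\le\varepsilon\text{ for all }T\ge T_0\}.$$
A limiting characteristic function is close to 1 near the origin. Hence these countably many sets cover all $f$ at which a limit law exists. We show that each has empty interior.

Suppose instead that one of them contains a neighborhood of some $f\in\mathcal F_0$. For $|h|\le1/8$, put
$$\psi(z)=\max\{-1,\min\{z,1\}\},\qquad g_h(z)=(|z|-1)_++h\psi(z).$$
The function $g_h$ is convex and has minimum $-|h|$. Let $\chi(h)$ be the expectation of $\exp(\mathrm it\sqrt T(\hat\mu_T-f^*))$ under the objective $f+T^{-1/2}g_h(z)$.

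Mollifying $\max\{g_h,\varepsilon/2-|h|\}$ at a small scale gives an admissible $\tilde g_h$ with $\|\tilde g_h-g_h\|_\infty\le\varepsilon$. For fixed $h$ and large $T$, the function $f+T^{-1/2}\tilde g_h(z)$ belongs to $\mathcal A(t,\zeta,T_0)$. Replacing $\tilde g_h$ by $g_h$ changes the rescaled minimum by at most $\varepsilon$, and changes the law by at most $\varepsilon/2$ in total variation. Thus
$$|\chi(h)-\zeta e^{-\mathrm it|h|}|\le3\varepsilon.\tag{15}$$

On the other hand, (6) shows that the likelihood ratio of parameter $h$ to parameter $0$ is $\Lambda_h=e^{hM-h^2Q/2}$, with $Q\le1$. Let $W=M+\sqrt{1-Q}\,W'$, where $W'$ is an independent standard normal variable. Then $\Lambda_h$ is the conditional expectation of $e^{hW-h^2/2}$ given the data and the algorithm's randomness. Since $\mathbb E\Lambda_h=1$, the variable $W$ is standard normal under parameter $0$. Jensen's inequality gives
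$$|\chi(h)+\chi(-h)-2\chi(0)|\le\mathbb E|\Lambda_h+\Lambda_{-h}-2|\le\big(4\cosh(h^2)-4\big)^{1/2}\le2h^2.$$
Take $h=t/8$. By (15), the left side is at least
$$2|\zeta|\,|e^{-\mathrm ith}-1|-12\varepsilon\ge t^2/16-12\varepsilon>t^2/32=2h^2.$$
This is a contradiction, and Baire's theorem completes the proof. ∎

**Proof of Theorem 3(ii).** Consider triples $(b,x,\phi)$, where $b\in\mathbb R$, $x\in(0,1)$, and $\phi$ is bounded and nondecreasing on $[0,\infty)$ with $\phi(0)>0$. With the uniform norm on $\phi$, they form an open subset of a complete metric space, and hence a Baire space $\mathcal H$. Each triple defines the convex Lipschitz function
$$f(\theta)=b+\int_0^{|\theta-x|}\phi(u)\,du,$$
and we write $f$ for the triple as well. Since $V(t)\sim2t/\phi(0+)$, Assumption 3 holds.

Let $\Delta_T(f)$ be the bounded-Lipschitz distance between $\mathcal N(0,1)$ and the law of $\sqrt T(\hat\mu_T-f^*)$ under $f$. It is continuous on $\mathcal H$ by (7). Suppose that $\Delta_T(f)\to0$ for every $f\in\mathcal H$.

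For each $n$, the closed sets $\{\sup_{T\ge T_0}\Delta_T\le1/n\}$, $T_0\in\mathbb N$, cover $\mathcal H$. The union of their interiors is therefore dense and open. Choose $f_0=(b,x,\phi)$ in all these unions. For every $n$, there is then a neighborhood $U_n$ of $f_0$ with
$$\limsup_T\ \sup_{f\in U_n}\Delta_T(f)\le1/n.\tag{16}$$

*Part 1: the estimator is asymptotically linear near $f_0$.* Let $f_T\to f_0$ in $\mathcal H$, and put
$$\Xi_T=\sqrt T(\hat\mu_T-f_T^*),\qquad W_T(f)=T^{-1/2}\sum_i(y_i-f(\theta_i)).$$
By (16), the pairs $(\Xi_T,W_T(f_T))$ are tight under $f_T$, and every subsequential limit $(\Xi,W)$ has standard normal marginals.

Under $f_T+T^{-1/2}$, (16) gives $\Xi_T\xrightarrow{d}\mathcal N(1,1)$. The likelihood ratio of this objective to $f_T$ is $e^{W_T(f_T)-1/2}$, which is uniformly integrable. So $\Xi$ has law $\mathcal N(1,1)$ under the measure with density $e^{W-1/2}$. Therefore
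$$\mathbb Ee^{\Xi+W}=e^2=\mathbb Ee^{2\Xi}=\mathbb Ee^{2W}.$$
Thus $\mathbb E(e^\Xi-e^W)^2=0$, and $\Xi_T-W_T(f_T)\to0$ in $\mathbb P_{f_T}$-probability.

*Part 2: the algorithm rarely samples near the minimizer.* Fix $R,R'>0$, and obtain $f_T^\pm$ from $f_0$ by moving $x$ to $x\pm R'T^{-1/2}$. The three functions have the same minimum and mutually contiguous laws. By Part 1, $W_T(f_T^\pm)-W_T(f_0)\to0$ in $\mathbb P_{f_0}$-probability. Hence
$$T^{-1/2}\sum_i(f_T^++f_T^--2f_0)(\theta_i)\to0\quad\text{in }\mathbb P_{f_0}\text{-probability}.$$
Each summand is nonnegative by convexity. If $|\theta_i-x|\le RT^{-1/2}$, the summand is at least $2(\phi(0)R'-\|\phi\|_\infty R)T^{-1/2}$, which exceeds $T^{-1/2}$ for large $R'$. So for every $R$, the fraction of samples within $RT^{-1/2}$ of $x$ tends to zero under $f_0$, in probability and hence in mean.

*Part 3: an undetected change of the minimum.* Let
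$$g_T(\theta)=f_0(\theta)+\big(T^{-1/2}-|\theta-x|/R\big)_+.$$
This function corresponds to the triple $(b+T^{-1/2},\,x,\,\phi-R^{-1}\mathbf 1_{[0,RT^{-1/2})})$. Given $n$, we can fix $R$ so large that $g_T\in U_n$ for all large $T$. By Part 2 and (7), $\operatorname{TV}(\mathbb P_{f_0},\mathbb P_{g_T})\to0$. Under $g_T$, therefore, $\sqrt T(\hat\mu_T-g_T^*)\xrightarrow{d}\mathcal N(-1,1)$. For large $n$ this contradicts (16). ∎

### Proof for Section 4

**Proof of Proposition 2.** (a) The minimizer is isolated and hence unique, so $S(t)$ shrinks to $\theta^*$. For some $C$ and all small $t$,
$$\{P\le t(1-Ct^\gamma)\}\subset S(t)-\theta^*\subset\{P\le t(1+Ct^\gamma)\}.$$
By homogeneity, $\operatorname{vol}\{P\le t\}=v\,t^{\nu_1+\dots+\nu_d}$ with $0<v<\infty$. Hence $\omega(t)=O(t^\gamma)$.

For a $C^3$ objective with positive definite Hessian, let $g=\nabla\mu(\theta^*)$. Write $x=x'+x''$, where $x'$ keeps the coordinates with $g_i\ne0$. Optimality on the cube gives $g_ix_i=|g_ix_i|$ on the tangent cone. Take
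$$P(x)=\sum_i|g_ix_i|+\tfrac12(x'')^\top\nabla^2\mu(\theta^*)\,x'',$$
with $\nu_i=1$ if $g_i\ne0$ and $\nu_i=1/2$ otherwise. Near $0$ we have $\|x'\|_2=O(P)$ and $\|x\|_2=O(P^{1/2})$. The Taylor remainder is therefore $O(\|x'\|_2\|x\|_2+\|x\|_2^3)=O(P^{3/2})$.

(b), (c) We use three facts about these structures (van den Dries and Miller 1994, 1996):

- A definable family of nonempty sets has a definable selection.
- Near an endpoint of its domain, a definable function on an interval is continuous and either constant or strictly monotone.
- A definable function on a half-line is eventually bounded by a power in $\mathbb R_{\rm an}$, and by an iterate of $\exp$ in $\mathbb R_{\rm an,exp}$.

Suprema, limits and inverses of definable functions are given by first-order formulas, so they are definable too.

Fix a simplex $\Delta$ with $0$ in its interior. Definably select affine maps $A_t$ such that $A_t\Delta$ is a simplex of largest volume in $S(t)$, and put $C_t=A_t^{-1}S(t)$. By maximality, every point of $C_t$ has barycentric coordinates in $[-1,1]$ with respect to $\Delta$. Thus $\Delta\subset C_t\subset R\,\mathbb B$ for a constant $R$.

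On the unit sphere, the gauges $g_t(x)=\inf\{s>0:x\in sC_t\}$ are therefore uniformly Lipschitz and lie between two positive constants. By monotonicity they converge pointwise as $t\downarrow0$, and hence uniformly, to a definable function $g_0$. Polar integration gives
$$\operatorname{vol}C_t=\frac1d\int_{\|x\|_2=1}g_t^{-d}=v_0+O(\|g_t-g_0\|_\infty),\qquad v_0>0.$$
Let $\varrho(t)=|\det A_{2t}/\det A_t|$, where the determinants are those of the linear parts. Then
$$\frac{V(2t)}{V(t)}=\varrho(t)\,\frac{\operatorname{vol}C_{2t}}{\operatorname{vol}C_t}.$$
The function $\varrho$ is definable and, by (1), bounded. So it has a limit $q$, and Assumption 3 holds. Moreover $\omega=O(\omega_1)$, where
$$\omega_1(t)=t+\sup_{0<u\le2t}\big(|\varrho(u)-q|+\|g_u-g_0\|_\infty\big)$$
is positive and definable and tends to zero.

The function $x\mapsto1/\omega_1(1/x)$ tends to infinity, so it is eventually continuous and strictly increasing. Apply the growth bound to its inverse. For small $t$, this gives $\omega_1(t)\le t^\gamma$ for some $\gamma>0$ in case (b), and $\omega_1(t)\le1/\log^{(j)}(1/t)$ for some $j$ in case (c). ∎
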